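# Online AUC Maximization without Rescoring: Optimal Regret for the Scores Actually Issued

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system that runs on a stream is judged by the AUC of the scores it issued, each fixed before its label was seen. Existing regret bounds for online AUC maximization do not control this number, because they let the current model rescore the past. We give an algorithm whose issued scores nearly dominate the ROC convex hull of any $N$ classifiers on adversarial data. Over $T$ rounds its AUC regret is $O(\sqrt{\log(NT)/m})$, where $m$ is the size of the rarer class, and this rate is optimal once $N$ exceeds a fixed power of $T$. A version based on gradient descent competes with the pairwise squared hinge loss of the best linear or kernel model. We also characterize the pairwise rank statistics that admit vanishing regret: they are exactly those with no preference cycle among label distributions. In particular, Kendall's tau admits vanishing regret with three label grades and does not with four.

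## 1 Introduction

The area under the ROC curve (AUC) is the fraction of positive–negative pairs that a score orders correctly. It is a standard measure when one class is rare, as in fraud detection and click prediction. Such systems are updated continually, and they are evaluated on the log of scores that they produced along the way (McMahan et al. 2013; Brzezinski and Stefanowski 2017). We call the AUC of this log the *prequential AUC*.

The difficulty is that a logged score cannot be revised. It will be compared with scores produced much later by a different model, so the objective is not a sum of per-round losses.

The theory of online AUC maximization studies another quantity. It evaluates the current model on pairs formed by the new example and earlier ones (Zhao et al. 2011; Kar et al. 2013; Gao et al. 2013), or it evaluates the final model on iid data (Ying, Wen, and Lyu 2016). Adding a different constant to the model in each round leaves these losses unchanged, yet it can put the logged scores in any order.

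| Work | Quantity controlled | Compares scores issued in different rounds |
|---|---|---|
| Zhao et al. 2011; Kar et al. 2013; Gao et al. 2013 | Pairwise loss, with the past rescored | No |
| Ying, Wen, and Lyu 2016 | Pairwise risk of the final model | No |
| Ailon 2014; Chaudhuri and Tewari 2015 | Ranking loss within each round | No |
| Okoroafor, Kleinberg, and Kim 2025 | Many per-round losses at once | No |
| This paper | ROC curve, AUC and rank statistics of the log | Yes |

*Table 1: Guarantees in online ranking and forecasting.*

To our knowledge, it has remained open whether the logged scores can compete with the best fixed scorer on an arbitrary stream. We answer this question with the following contributions.

- We show that, for every comparator, some cut-off on the log nearly matches both its false positives and its false negatives. The resulting AUC regret depends on the larger class only through a logarithm.
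- We give a gradient-based version for linear and kernel models that forms no pairs.
- We prove a matching lower bound across class imbalances.
- We determine exactly which pairwise rank statistics on a finite label set admit vanishing regret.

Section 2 gives the setting, Section 3 the algorithm and Section 4 the results. Section 5 reviews related work and Section 6 concludes. Proofs are in the appendix.

## 2 Problem Setting

In each round $t=1,\dots,T$, with $T\ge2$, the forecaster sees an instance $x_t$, issues a score $s_t$, and then sees a label $y_t$. Labels are binary until Section 4.4. Let $n_+$ and $n_-$ count the positives and negatives. Statements about AUC refer to streams on which both are nonzero. Define

$$R(s)=\sum_{i:y_i=1}\ \sum_{j:y_j=0}\Big(\mathbf 1[s_i<s_j]+\tfrac12\mathbf 1[s_i=s_j]\Big),\qquad \ell(s)=\frac{R(s)}{n_+n_-}=1-\mathrm{AUC}(s).$$

Put $m=n_+n_-/T$, which lies between $\frac12\min(n_+,n_-)$ and $\min(n_+,n_-)$.

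The resolution of the scores must be limited. Otherwise a forecaster could start from the interval $(0,2^T)$, always issue the midpoint, and keep the lower half after a positive and the upper half after a negative. This gives AUC 1 on every stream without predicting anything. We therefore take scores in $\{0,\dots,K\}$. Our algorithms need only $K=O(\sqrt T\log T)$.

*Cut $k$* is the classifier $\mathbf 1[s_t\ge k]$, and $\mathrm{FP}_k,\mathrm{FN}_k$ are its numbers of false positives and false negatives. Joining the points $(\mathrm{FP}_k,\mathrm{FN}_k)$ for $k=0,\dots,K+1$ gives the ROC curve in error counts. Points inside a segment correspond to breaking ties at random. Let $\Gamma(x)$ be the least FN on this curve subject to $\mathrm{FP}\le x$. Summing trapezoids gives

$$R(s)=\int_0^{n_-}\Gamma(x)\,dx. \tag{1}$$

For predictions $h_t\in[0,1]$, let $\mathrm{FP}(h)=\sum_t(1-y_t)h_t$ and $\mathrm{FN}(h)=\sum_ty_t(1-h_t)$. The *hull* of a class $\mathcal H$ is the convex hull of the points $(\mathrm{FP}(h),\mathrm{FN}(h))$ with $h\in\mathcal H$. Define $\Gamma_{\mathcal H}$ from the hull as above, define $R_{\mathcal H}$ by (1), and put $\ell_{\mathcal H}=R_{\mathcal H}/(n_+n_-)$. If all cuts of a scorer $f$ belong to $\mathcal H$, then $\ell_{\mathcal H}\le\ell(f)$. Competing with the hull therefore implies competing with the best such scorer.

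### 2.1 Assumptions

**Assumption 1 (Finite resolution).** Scores lie in $\{0,\dots,K\}$.

**Assumption 2 (Adaptive adversary).** The pair $(x_t,y_t)$ may depend on everything before round $t$, but not on the forecaster's randomization in round $t$.

**Assumption 3 (Finite class).** The class $\mathcal H$ consists of $N$ classifiers, including the two constant ones. Their predictions are known before $s_t$ is issued.

**Assumption 4 (Bounded kernel).** A feature map $\Phi$ into a Hilbert space satisfies $\|\Phi(x)\|\le1$. We write $f_w(x)=\langle w,\Phi(x)\rangle$.

Assumptions 1 and 2 hold throughout. The other two describe alternative benchmarks.

## 3 Methodology

We assign a different cost-sensitive problem to each cut. Suppose each label has a gain $g(y)\in\mathbb R$ and a mass $v(y)\ge0$. Cut $k$ earns

$$u_k(y)=c_k\big(g(y)-\theta_kv(y)\big)$$

for accepting an example. Here $c_k>0$, $\theta_1<\dots<\theta_K$ and $|u_k|\le1$. For binary labels we fix $\gamma\in(0,1]$ and take

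$$u_k(y)=y-\theta_k,\qquad \rho_k:=\frac{\theta_k}{1-\theta_k}=\frac{(1+\gamma)^{k-1}}{2T},\qquad K=1+\Big\lceil\frac{\ln(4T^2)}{\ln(1+\gamma)}\Big\rceil. \tag{2}$$

Separate learners for the $K$ problems would make decisions that are not nested, so they would not define a score. Algorithm 1 pools their weighted votes and redistributes the total, filling the lowest cuts first. Write $\mathrm{clip}$ for projection onto $[0,1]$, and let $J=\lceil\log_2T\rceil$.

**Algorithm 1: Rearranged Voting**

Initialize $\omega(k,i,\eta)=1$ for all $k\in[K]$, $i\in[N]$ and $\eta\in\{2^{-1},\dots,2^{-J}\}$. In round $t$:

1. Receive advice $h_{k,i,t}\in[0,1]$.
2. Compute capacities $\mu_k=c_k\sum_{i,\eta}\eta\,\omega(k,i,\eta)$ and votes $\nu_k=c_k\sum_{i,\eta}\eta\,\omega(k,i,\eta)\,h_{k,i,t}$.
3. Set $\pi_k=\mathrm{clip}\big((\sum_j\nu_j-\sum_{j<k}\mu_j)/\mu_k\big)$.
4. Draw $s_t$ so that $\Pr(s_t\ge k)=\pi_k$ for all $k\in[K]$.
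5. Observe $y_t$ and set $r_t(k,i)=(h_{k,i,t}-\mathbf 1[s_t\ge k])\,u_k(y_t)$.
6. Multiply each $\omega(k,i,\eta)$ by $1+\eta\,r_t(k,i)$.

The vector $\pi$ has the form $(1,\dots,1,\xi,0,\dots,0)$, so step 4 needs one Bernoulli draw. Memory and time per round are $O(KNJ)$. Under Assumption 3, $h_{k,i,t}$ is the prediction of the $i$th classifier, for every $k$.

## 4 Regret Analysis

Fix $\delta\in(0,1/3]$ and put $L=\ln(KNJ/\delta)\ge1$.

**Theorem 1.** *Under Assumption 3, Algorithm 1 with the parameters (2) satisfies the following with probability at least $1-\delta$. For every point $(a,b)$ of the hull of $\mathcal H$, the ROC curve of the issued scores contains a point with*

$$\mathrm{FP}\le a+12\sqrt{La}+18L,\qquad \mathrm{FN}\le(1+\gamma)\big(b+12\sqrt{Lb}+18L\big). \tag{3}$$

*Moreover,*

$$\ell(s)\le(1+\gamma)\Big(\ell_{\mathcal H}+24\sqrt{\frac{L\,\ell_{\mathcal H}}{m}}+\frac{18L}{m}\Big). \tag{4}$$

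**Remark 1.** Taking $\gamma=T^{-1/2}$ gives $K=O(\sqrt T\log T)$ and AUC regret $O(\sqrt{\log(NT/\delta)/m})$. The regret is $O(L/m)$ if some comparator is perfect. The algorithm does not need to know $m$ or $\ell_{\mathcal H}$.

### 4.1 Regret of the Individual Cuts

The rearrangement never lowers the weighted payoff, whichever label arrives. As a result, all cuts have small regret simultaneously.

**Lemma 1.** *In every round, $\sum_k(\nu_k-\mu_k\pi_k)(g-\theta_kv)\le0$ for all $g\in\mathbb R$ and $v\ge0$.*

**Lemma 2.** *With probability at least $1-\delta$, for all $k$ and $i$,*

$$\sum_tr_t(k,i)\le3\sqrt{L\sum_tr_t(k,i)^2}+4L.$$

Each cut controls only one weighted sum of the two error counts. The next lemma combines these constraints into a separate bound on each count.

**Lemma 3.** *Use the grid (2). Let $a,b\ge0$ and $\lambda\in[\frac12,2]$ satisfy*

$$\lambda\rho_k(\mathrm{FP}_k-a)+(\mathrm{FN}_k-b)\le0\quad\text{for all }k\in[K].$$

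*Then $\Gamma(a+1)\le(1+\gamma)b+1$.*

### 4.2 Linear and Kernel Models

Let $B\ge1$ and $N=1$. Each cut runs projected online gradient descent with adaptive step sizes on $\{(w,\tau):\|w\|\le B,\ |\tau|\le B+\frac12\}$. Its loss in round $t$ is

$$\theta_k(1-y_t)\big(\tfrac12+f_w(x_t)-\tau\big)_++(1-\theta_k)\,y_t\big(\tfrac12-f_w(x_t)+\tau\big)_+. \tag{5}$$

Its advice is $\mathrm{clip}(\frac12+f_w(x_t)-\tau)$, evaluated at its current iterate.

**Theorem 2.** *Under Assumption 4, with probability at least $1-\delta$, every $w$ with $\|w\|\le B$ satisfies*

$$\ell(s)\le(1+\gamma)\Big(S(w)+\frac{12B+5\sqrt L}{\sqrt m}+\frac{5L}{m}\Big),$$

*where*

$$S(w)=\frac1{2n_+n_-}\sum_{i:y_i=1}\ \sum_{j:y_j=0}\big(1-f_w(x_i)+f_w(x_j)\big)_+^2.$$

**Remark 2.** The benchmark $S(w)$ is at most half the usual pairwise square loss. With features of dimension $D$, the algorithm stores $O(K(D+\log T))$ numbers and no examples. For constant $\gamma$ we have $K=O(\log T)$.

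### 4.3 Optimality of the Rate

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge C\ln(K+2)$ be an integer such that $2d$ divides $T$, and let $p\in[d/T,1/2]$. There is a class $\mathcal H$ of size $2^d+2$ such that every forecaster, run on iid Bernoulli$(p)$ labels, satisfies with probability at least $1/2$*

$$\frac{pT}8\le m\le\frac{3pT}2\qquad\text{and}\qquad \ell(s)\ge\min_{h\in\mathcal H}\ell(h)+\frac1{70}\sqrt{\frac dm}.$$

Thus, among forecasters with polynomially many levels, the rate in Remark 1 is optimal up to a constant once $N$ exceeds a fixed power of $T$.

**Remark 3.** A class of Littlestone dimension $d$ is simulated by at most $(T+1)^d$ online experts (Ben-David, Pál, and Shalev-Shwartz 2009). Remark 1 then gives regret $O(\sqrt{(d\log T+\log(1/\delta))/m})$. If the dimension is infinite, fair labels along a shattered tree leave some classifier perfect. By (8) below and Azuma's inequality, a forecaster with $\log K=o(T)$ then has AUC $\frac12+o(1)$ with high probability. So finite Littlestone dimension is necessary and sufficient for competing with the hull.

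### 4.4 General Rank Statistics

Let $\mathcal Y$ be finite, and let $A:\mathcal Y^2\to\mathbb R$ be nonzero and skew-symmetric. Define

$$U_A(s)=\frac1{T^2}\sum_{t,t'}\mathbf 1[s_t>s_{t'}]\,A(y_t,y_{t'}).$$

Extend $A$ bilinearly to $\mathbb R^{\mathcal Y}$. A *cycle* is a triple of label distributions $q_1,q_2,q_3$ for which $A(q_1,q_2)$, $A(q_2,q_3)$ and $A(q_3,q_1)$ are all positive.

**Theorem 4.** *There are constants $c_A,C_A>0$, depending only on $A$, such that the following hold.*

*(a) If $A$ has no cycle, then under Assumption 3 an instance of Algorithm 1 with $K=\lceil\sqrt T\rceil$ satisfies, with probability at least $1-\delta$,*

$$U_A(f)-U_A(s)\le C_A\sqrt{L/T}$$

*for every scorer $f$ whose cuts belong to $\mathcal H$.*

*(b) If $A$ has a cycle, there are two scorers $f_1,f_2$ with values in $\{0,1,2\}$ such that every forecaster has a label sequence on which*

$$\max_jU_A(f_j)-\mathbb E\,U_A(s)\ge c_A-C_A\sqrt{\ln(K+2)/T}.$$

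The rate in (a) is optimal in the same sense as before: restrict to two labels with $A(y,y')>0$ and apply Theorem 3 with $p=\frac12$.

**Corollary 1.** *Kendall's tau on the grades $\{1,\dots,r\}$ admits vanishing regret against finite sets of finite-valued scorers, with $\log K=o(T)$, if and only if $r\le3$.*

## 5 Related Work

Zhao et al. (2011) and Kar et al. (2013) analyze pairwise losses using buffers of past examples, and Gao et al. (2013) replace the buffer by moments. All three apply a single model to both members of a pair. In online ranking (Ailon 2014; Chaudhuri and Tewari 2015), items are compared only within a round.

Bernstein, Mannor, and Shimkin (2010), building on Mannor, Tsitsiklis, and Yu (2009), show that an online classifier cannot attain the best true-positive rate in hindsight under a false-positive constraint. Inequality (3) shows that every such operating point becomes attainable if the cut-off alone is chosen afterwards.

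The closest work is on forecasting for many losses at once (Chernov and Vovk 2009; Kleinberg et al. 2023). Okoroafor, Kleinberg, and Kim (2025) obtain $\tilde O(\sqrt T)$ regret for large families of losses, including cost-sensitive ones. Gibbs and Tibshirani (2025) solve a game over a grid of costs. Algorithm 1 belongs to this family. Inserting a uniform $\tilde O(\sqrt T)$ bound into our Lemma 3 would give AUC regret $\tilde O(\sqrt T/m)$, which is vacuous for $m\le\sqrt T$. The second-order form of Lemma 2 is what yields the optimal rate.

Several ingredients are borrowed. The rearrangement is a weighted form of the probing reduction (Langford and Zadrozny 2005). The weights follow Prod (Cesa-Bianchi, Mansour, and Stoltz 2007), mixed over learning rates as in Koolen and van Erven (2015). The link between costs and ROC hulls is classical in the batch setting (Provost and Fawcett 2001; Clémençon and Vayatis 2010). Lemma 4 is a finite version of the representation of transitive bilinear preferences (Fishburn 1983; Chew 1983). Uematsu and Lee (2015) identified the special role of three grades for Bayes-optimal ranking.

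## 6 Conclusion

Scores that are issued once and never revised can match the ROC hull of a benchmark class on any stream, at a rate set by the rarer class. For general pairwise rank statistics, preference cycles are the only obstruction to vanishing regret. The exact logarithmic factor for small classes remains open, as does the best approximation ratio for statistics with cycles.

# Appendix

## A Proof of Theorem 1

**Proof of Lemma 1.** Since $0\le\nu_k\le\mu_k$, step 3 gives $\sum_k\mu_k\pi_k=\sum_k\nu_k$. Choose $j\in[K]$ with $\pi_k=1$ for $k<j$ and $\pi_k=0$ for $k>j$. Then $(\nu_k-\mu_k\pi_k)(\theta_k-\theta_j)\ge0$ for every $k$. Hence

$$\sum_k(\nu_k-\mu_k\pi_k)(g-\theta_kv)=-v\sum_k(\nu_k-\mu_k\pi_k)(\theta_k-\theta_j)\le0.\qquad\square$$

**Proof of Lemma 2.** The weights stay positive because $|\eta r_t|\le\frac12$. Condition on the past, the advice and $y_t$. By Assumption 2, the expected change in the total weight is the sum in Lemma 1 with $g=g(y_t)$ and $v=v(y_t)$. The final total weight therefore has expectation at most $KNJ$. By Markov's inequality, it is at most $e^L$ with probability at least $1-\delta$.

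On this event, fix $k,i$ and let $V=\sum_tr_t(k,i)^2\le T$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, every $\eta$ in the grid satisfies

$$\sum_tr_t(k,i)\le\eta V+L/\eta.$$

If $V\le4L$, the choice $\eta=\frac12$ gives at most $4L$. Otherwise $\eta^*=\sqrt{L/V}$ lies in $[2^{-J},\frac12)$, and the grid point in $(\eta^*/2,\eta^*]$ gives at most $3\sqrt{LV}$. $\square$

**Proof of Lemma 3.** The claim is immediate if $a\ge n_-$ or $b\ge n_+$, so assume $a,b\le T$. The sequence $\Delta_k=\mathrm{FP}_k-a$ is nonincreasing.

If $\Delta_1\le0$, then $\mathrm{FN}_1-b\le\lambda\rho_1a\le1$, and cut 1 suffices.

If $\Delta_K>0$, then $\mathrm{FN}_K\le b$. Also $\Delta_K\le b/(\lambda\rho_K)\le1$ because $\rho_K\ge2T$. So cut $K$ suffices.

Otherwise $\Delta_k>0\ge\Delta_{k+1}$ for some $k<K$. Choose $\xi\in[0,1]$ with $\xi\Delta_k+(1-\xi)\Delta_{k+1}=0$. The corresponding point between cuts $k$ and $k+1$ has $\mathrm{FP}=a$ and

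$$\mathrm{FN}-b\le-\lambda\rho_k\xi\Delta_k-\lambda\rho_{k+1}(1-\xi)\Delta_{k+1}=\gamma\xi\lambda\rho_k\Delta_k\le\gamma(b-\mathrm{FN}_k)\le\gamma b.\qquad\square$$

**Proof of Theorem 1.** Work on the event of Lemma 2, and let $h$ be the $i$th classifier. Splitting the rounds by label gives

$$\sum_tr_t(k,i)=\theta_k(\mathrm{FP}_k-\mathrm{FP}(h))+(1-\theta_k)(\mathrm{FN}_k-\mathrm{FN}(h)). \tag{6}$$

For $x,x'\in[0,1]$, the square $(x-x')^2$ is at most $x+x'$ and at most $(1-x)+(1-x')$. Therefore

$$\sqrt{\sum_tr_t(k,i)^2}\le\theta_k\sqrt{\mathrm{FP}_k+\mathrm{FP}(h)}+(1-\theta_k)\sqrt{\mathrm{FN}_k+\mathrm{FN}(h)}.$$

Fix $\alpha,\beta\in(0,\frac12]$. Apply $3\sqrt{Lx}+4L\le\alpha x+17L/(4\alpha)$, and the same inequality with $\beta$. Lemma 2 then gives

$$\theta_k\Big[(1-\alpha)\mathrm{FP}_k-(1+\alpha)a-\frac{17L}{4\alpha}\Big]+(1-\theta_k)\Big[(1-\beta)\mathrm{FN}_k-(1+\beta)b-\frac{17L}{4\beta}\Big]\le0$$

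for $(a,b)=(\mathrm{FP}(h),\mathrm{FN}(h))$. This inequality is affine in $(a,b)$, so it holds on the whole hull.

Since $1+\alpha\le(1-\alpha)(1+4\alpha)$ and $1-\alpha\ge\frac12$, the hypothesis of Lemma 3 holds with $\lambda=(1-\alpha)/(1-\beta)$ at the point

$$\Big((1+4\alpha)a+\frac{17L}{2\alpha},\ \ (1+4\beta)b+\frac{17L}{2\beta}\Big).$$

Both $L/(2\alpha)$ and $L/(2\beta)$ are at least 1, so the lemma yields

$$\Gamma\big((1+4\alpha)a+9L/\alpha\big)\le(1+\gamma)\big((1+4\beta)b+9L/\beta\big). \tag{7}$$

Taking $\alpha=\min\{\frac12,\frac32\sqrt{L/a}\}$ and $\beta=\min\{\frac12,\frac32\sqrt{L/b}\}$ proves (3).

For (4), take $\beta=\alpha$ and $x_0=9L/\alpha$. For $x\le x_0$ we have $\Gamma(x)\le n_+$. For $x>x_0$, inequality (7) and the monotonicity of $\Gamma$ give

$$\Gamma(x)\le(1+\gamma)\Big[(1+4\alpha)\,\Gamma_{\mathcal H}\Big(\frac{x-x_0}{1+4\alpha}\Big)+x_0\Big].$$

Integrate over $[0,n_-]$ and use $(1+4\alpha)^2\le1+16\alpha$ to obtain

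$$R(s)\le(1+\gamma)\big[(1+16\alpha)R_{\mathcal H}+9LT/\alpha\big].$$

Choose $\alpha=\min\{\frac12,\frac34\sqrt{LT/R_{\mathcal H}}\}$ and divide by $n_+n_-=mT$. $\square$

## B Proof of Theorem 2

We use the following standard bound (Orabona 2019, Chapter 4). On a closed convex set of diameter at most $D_0$, projected online gradient descent with subgradients $\zeta_t$ and step sizes $D_0/\sqrt{2\sum_{j\le t}\|\zeta_j\|^2}$ has regret at most $D_0\sqrt{2\sum_t\|\zeta_t\|^2}$. Rounds with zero subgradient are skipped.

Here we may take $D_0=4B$. The subgradients of (5) have norm at most $\sqrt2\,\theta_k$ on negatives and $\sqrt2(1-\theta_k)$ on positives. The regret of the $k$th learner is therefore at most $8B(\theta_k\sqrt{n_-}+(1-\theta_k)\sqrt{n_+})$.

Fix $w$ with $\|w\|\le B$, and define

$$P(\tau)=\sum_{j:y_j=0}\big(\tfrac12+f_w(x_j)-\tau\big)_+,\qquad Q(\tau)=\sum_{i:y_i=1}\big(\tfrac12-f_w(x_i)+\tau\big)_+.$$

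For the clipped advice $h$ of cut $k$, the cost $\theta_k\mathrm{FP}(h)+(1-\theta_k)\mathrm{FN}(h)$ is at most the total loss (5) of the iterates. Also $\sum_tr_t(k,1)^2\le\theta_k^2n_-+(1-\theta_k)^2n_+$. Put $e_\pm=(8B+3\sqrt L)\sqrt{n_\pm}+4L$. On the event of Lemma 2, identity (6) gives

$$\theta_k\big(\mathrm{FP}_k-P(\tau)-e_-\big)+(1-\theta_k)\big(\mathrm{FN}_k-Q(\tau)-e_+\big)\le0$$

for all $k$ and all $|\tau|\le B+\frac12$. By Lemma 3 with $\lambda=1$,

$$\Gamma\big(P(\tau)+e_-+1\big)\le(1+\gamma)\big(Q(\tau)+e_++1\big).$$

On this range of $\tau$, the function $P$ is continuous, piecewise linear and nonincreasing, and it falls from at least $n_-$ to $0$. In (1), bound $\Gamma(x)$ by $n_+$ for $x\le e_-+1$, and substitute $x=P(\tau)+e_-+1$ elsewhere. This gives

$$R(s)\le(1+\gamma)\Big[(e_-+1)n_++(e_++1)n_-+\int_{\mathbb R}Q(\tau)\,|P'(\tau)|\,d\tau\Big].$$

A positive $i$ and a negative $j$ contribute to the last integral exactly

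$$\int_{-\infty}^{f_w(x_j)+1/2}\big(\tfrac12-f_w(x_i)+\tau\big)_+d\tau=\tfrac12\big(1-f_w(x_i)+f_w(x_j)\big)_+^2.$$

Divide by $n_+n_-$, and use $1/n_++1/n_-=1/m$ and $n_+^{-1/2}+n_-^{-1/2}\le\sqrt{2/m}$. $\square$

## C Proof of Theorem 3

Let $\Lambda(s)=n_+n_--2R(s)$ and $\phi(k)=\sum_t\mathrm{sign}(k-s_t)$. By antisymmetry,

$$\Lambda(s)=\sum_{t,t'}\mathrm{sign}(s_t-s_{t'})\,y_t(1-y_{t'})=\sum_ty_t\phi(s_t)=\sum_t(y_t-p)\phi(s_t).$$

The function $\phi$ is nondecreasing with values in $[-T,T]$. Summation by parts gives

$$|\Lambda(s)|\le3T\max_{0\le k\le K}|M_k|,\qquad M_k=\sum_t(y_t-p)\mathbf 1[s_t\ge k]. \tag{8}$$

Each $M_k$ is a martingale sum with increments bounded by 1 and total conditional variance at most $pT$. Freedman's inequality states that

$$\Pr(|M_k|\ge x)\le2\exp\Big(-\frac{x^2}{2pT+2x/3}\Big).$$

Take $x=\sqrt{pTd}/84$, which is at most $pT$. Then $\Lambda(s)\le T\sqrt{pTd}/28$, except with probability $2(K+1)\exp(-d/(3\cdot84^2))$.

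Now let $x_t=t$, and split time into $d$ pairs of blocks of length $T/(2d)$. Let $\mathcal H$ contain the two constants and the $2^d$ classifiers that accept exactly one block of each pair. Let $Z_j$ be the difference between the numbers of positives in the two blocks of pair $j$. The best of these $2^d$ classifiers has $\Lambda(h)=\frac T2\sum_j|Z_j|$.

The $Z_j$ are iid, and each is a sum of independent symmetric variables in $\{-1,0,1\}$. Their variance satisfies $\sigma^2\ge pT/(2d)\ge\frac12$, so $\mathbb EZ_j^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z_j|\ge\sigma/\sqrt5$. By Chebyshev's inequality, except with probability $20/d$,

$$\sum_j|Z_j|\ge\frac{d\sigma}{2\sqrt5}\ge\frac{\sqrt{pTd}}7.$$

Chebyshev's inequality also gives $|n_+-pT|\le pT/2$, except with probability $4/d$. This implies the stated range for $m$.

For large $C$, the three failure probabilities sum to at most $\frac12$. Outside these events,

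$$\ell(s)-\ell(h)=\frac{\Lambda(h)-\Lambda(s)}{2mT}\ge\frac{\sqrt{pTd}}{56\,m}\ge\frac1{70}\sqrt{\frac dm}.\qquad\square$$

## D Proof of Theorem 4

**Lemma 4.** *If $A$ has no cycle, then $A(y,y')=g(y)v(y')-v(y)g(y')$ for some functions $g$ and $v\ge0$.*

**Proof.** Let $q\in\mathbb R^{\mathcal Y}$ be strictly positive. Suppose $A(q,x)=A(q,z)=0$ and $A(x,z)>0$. For small $\epsilon>0$, the vectors $q+\epsilon x$, $q+\epsilon z$ and $q-\epsilon(x+z)$ are positive. On each cyclically consecutive pair, $A$ equals $\epsilon^2A(x,z)$. Normalizing the vectors would give a cycle.

Hence $A(x,z)=0$ whenever $x$ and $z$ lie in the kernel of $\varphi=A(q,\cdot)$. Since $A\ne0$, it follows that $A(q,\cdot)\ne0$ for every strictly positive $q$.

Fix one such $q$, choose $e$ with $\varphi(e)=1$, and put $\psi=A(e,\cdot)$. Expanding $A(x-\varphi(x)e,\ z-\varphi(z)e)=0$ gives

$$A(x,z)=\varphi(x)\psi(z)-\psi(x)\varphi(z).$$

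So $\varphi$ and $\psi$ are independent, and their common kernel contains no strictly positive vector. Stiemke's theorem says that the orthogonal complement of such a subspace contains a nonzero vector $v\ge0$. Complete $v$ to a basis $(g,v)$ of the span of $\varphi$ and $\psi$. A change of basis multiplies the displayed form by a nonzero determinant, which we absorb into $g$. $\square$

**Proof of (a).** After rescaling $A$, assume $v(y)^2+g(y)^2\le1$ for all $y$. For $k=0,\dots,K+1$, let

$$\alpha_k=-\frac\pi2+\frac{\pi k}{K+1},\qquad \mathbf n_k=(-\sin\alpha_k,\ \cos\alpha_k).$$

Run Algorithm 1 with $c_k=\cos\alpha_k$ and $\theta_k=\tan\alpha_k$ for $k\in[K]$. Then $u_k(y)=\langle\mathbf n_k,(v(y),g(y))\rangle$.

For a classifier $h$, put $z(h)=\sum_th_t\,(v(y_t),g(y_t))$, and let $z_k$ be this vector for cut $k$. On the event of Lemma 2,

$$\langle\mathbf n_k,\ z(h)-z_k\rangle\le3\sqrt{LT}+4L$$

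for all $h\in\mathcal H$ and $k\in[K]$. The inequality also holds for $k=0$ and $k=K+1$, because $v\ge0$.

We have $\|\mathbf n_k-\mathbf n_{k+1}\|\le\pi/\sqrt T$ and $\|z(h)-z_{k+1}\|\le T$. Hence every point $z$ of the segment $[z_{k+1},z_k]$ satisfies

$$\langle\mathbf n_k,z\rangle\ge\max_{h\in\mathcal H}\langle\mathbf n_k,z(h)\rangle-\Delta,\qquad\Delta=3\sqrt{LT}+4L+\pi\sqrt T. \tag{9}$$

Write $z_0=(X_0,G_0)$. The first coordinate is nondecreasing along the path $z_{K+1},\dots,z_0$. Apart from vertical pieces, this path is the graph of a function $G_s$ on $[0,X_0]$. Summing trapezoids gives

$$\int_0^{X_0}G_s=\sum_{t,t'}\Big(\mathbf 1[s_t>s_{t'}]+\tfrac12\mathbf 1[s_t=s_{t'}]\Big)g(y_t)v(y_{t'}).$$

Thus $T^2U_A(s)=2\int G_s-X_0G_0$, and the same formula holds for $f$. It follows that $T^2(U_A(f)-U_A(s))$ is at most twice the area of

$$E=\{(X,G):G_s(X)\le G\le G_f(X)\}.$$

Let $\mathcal C$ be the convex hull of the points $z(h)$, extended vertically downward to height $-T$. This convex set lies in $[0,T]\times[-T,T]$, so its perimeter is at most $6T$. It contains $E$ because the cuts of $f$ belong to $\mathcal H$.

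Each $\mathbf n_k$ has a nonnegative second coordinate. So the maximum in (9) is also the maximum over $\mathcal C$, and (9) remains true at every point vertically above $z$. Every point of $E$ is therefore within distance $\Delta$ of the boundary of $\mathcal C$. In a planar convex set, such points occupy area at most $\Delta$ times the perimeter. We conclude that

$$U_A(f)-U_A(s)\le12\Delta/T.$$

This proves (a) when $L\le T$. For $L>T$ the claim is trivial. $\square$

**Proof of (b).** Suppose the labels are independent with fixed laws $p_1,\dots,p_T$. Define $\bar U(s)$ by replacing $A(y_t,y_{t'})$ with $A(p_t,p_{t'})$ in $U_A(s)$. A fixed scorer satisfies $\mathbb EU_A(f)=\bar U(f)$.

For the forecaster, let $\mathbf e_y$ be the point mass at $y$, and put $M_k=\sum_t\mathbf 1[s_t\ge k](\mathbf e_{y_t}-p_t)$. By bilinearity,

$$T^2\big(U_A(s)-\bar U(s)\big)=\sum_tA(M_{s_t+1},\mathbf e_{y_t})+\sum_tA(p_t,\ M_0-M_{s_t}).$$

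In absolute value, the right side is at most $3T\max_{y,y'}|A(y,y')|\cdot\max_k\|M_k\|_1$. Each coordinate of each $M_k$ is a martingale sum with increments bounded by 1. Azuma's inequality and a union bound give

$$\mathbb E\,|U_A(s)-\bar U(s)|\le C_A\sqrt{\ln(K+2)/T}. \tag{10}$$

Let $q_1,q_2,q_3$ be a cycle, and put

$$a=A(q_1,q_2),\qquad b=\min\{A(q_2,q_3),A(q_3,q_1)\},\qquad n=\Big\lfloor\frac{bT}{2(a+b)}\Big\rfloor,\qquad n'=T-2n.$$

Then $bn'\ge2an$. By enlarging $C_A$ we may assume $n\ge1$.

Let $x_t=t$, and use three phases of lengths $n,n,n'$. The label laws in the three phases are $(q_1,q_2,q_2)$ in scenario I and $(q_1,q_2,q_3)$ in scenario II. The scorers are constant on each phase, with values $f_1=(1,0,0)$ and $f_2=(0,2,1)$.

Let $\sigma_{ij}$ be the average of $\mathrm{sign}(s_t-s_{t'})$ over $t$ in phase $i$ and $t'$ in phase $j$. For any three real numbers, the cyclic sum of these signs is at most 1. Hence $\sigma_{12}+\sigma_{23}+\sigma_{31}\le1$.

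In scenario I,

$$T^2\big(\bar U(f_1)-\bar U(s)\big)\ge an^2(1-\sigma_{12}).$$

In scenario II,

$$\begin{aligned}T^2\big(\bar U(f_2)-\bar U(s)\big)&\ge-an^2(1+\sigma_{12})+bnn'(2-\sigma_{23}-\sigma_{31})\\&\ge(bnn'-an^2)(1+\sigma_{12})\\&\ge an^2(1+\sigma_{12}).\end{aligned}$$

The scenarios agree through the second phase, so $\mathbb E\sigma_{12}$ is the same in both. In one of them, the expected gap in $\bar U$ is therefore at least $a(n/T)^2$. Apply (10), and fix a label sequence on which the expected regret is at least its average. This proves (b) with $c_A=ab^2/(16(a+b)^2)$. $\square$

**Proof of Corollary 1.** Kendall's tau equals $\frac{2T}{T-1}U_A$ for $A(y,y')=\mathrm{sign}(y-y')$.

For $r\le3$, the representation in Lemma 4 holds with $g(y)=\mathbf 1[y\ge2]$ and $v(y)=\mathbf 1[y\le2]$. This representation is all that the proof of (a) uses.

For $r\ge4$, the restriction of $A$ to four grades has determinant 1, so $A$ has rank at least 4. By Lemma 4 it has a cycle, and (b) applies. $\square$
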